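# Almost Linear Time Filtering for Two Classes of Discretely Observed Elliptic Diffusions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $Z=(Y,X)$ be a diffusion in $\mathbb R^m=\mathbb R^q\times\mathbb R^d$, started at a known point $z_0=(y_0,x_0)$:

$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t,\qquad c=\sigma\sigma^* .$$

The following assumption is always in force.

**Assumption C:** The functions $b$ and $c$ are bounded, with bounded derivatives of all orders, and $c$ is uniformly positive definite.

The signal $X$ is hidden, and $Y$ is observed without error at the times $j\Delta$, $1\le j\le n$, where $\Delta=1/n$. We wish to compute the filter $\eta_j$, which is the law of $X_{j\Delta}$ given the first $j$ observations $y_1,\dots,y_j$, and the density $\ell_j$ of these observations. We say that approximations $\widetilde\eta_j,\widetilde\ell_j$ have *accuracy* $\varepsilon$ if

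$$\sum_{j=1}^n\mathbb E\Big(\|\widetilde\eta_j-\eta_j\|_{\rm tv}+\big|\widetilde\ell_j/\ell_j-1\big|\Big)\le\varepsilon. \tag{1.1}$$

The expectation is over the observations.

This is the diffusion problem of Case B in (Del Moral and Jacod 2001), with correlated noises and feedback allowed. That paper constructs an interacting particle system (**IPS**) with $N$ particles and error of order $N^{-2/(4+q)}$, for a fixed number of observations. It also stresses that the constants matter as much as the rate: those in its basic estimates grow like $e^{Cn^2}$.

We ask how much work is needed when the observations become frequent. The difficult situation is the one where the covariance of $Y$ depends on $X$. The quadratic variation of $Y$ then reveals some functions of $X$, their quadratic variations reveal others, and the filter becomes singular as $n\to\infty$. A grid which resolves one transition has about $n^{d/2}$ points. Random selection at each observation can produce a variance of order $n/N$ (see the end of Section 4).

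To describe our results, split $z$ into blocks $z^0=y,z^1,\dots,z^{K+1}$, where $K\ge0$ and the last block may be empty. Write $z_{[k]}=(z^0,\dots,z^k)$, and let $c_{[k]}$ be the corresponding upper left corner of $c$.

**Assumption T:** For $0\le k<K$, the matrix $c_{[k]}$ depends only on $z_{[k+1]}$. The matrix $c_{[K]}$ depends only on $z_{[K]}$.

Every model satisfies T with $K=1$ and $z^1=x$. We single out two classes.

- **Case L** (layered models): T holds, and for $0\le k<K$ and all $z,z'$ with $z_{[k]}=z'_{[k]}$,
$$|z^{k+1}-z'^{k+1}|\le Ce^{C(|z|+|z'|)}\,|c_{[k]}(z)-c_{[k]}(z')|. \tag{1.2}$$
The drift is unrestricted, as are the number of layers and the dimension of the last block. The classical model, in which $c_{[0]}$ does not depend on $x$, corresponds to $K=0$. For any $K$, an example is the volatility cascade with $c_{[K]}=\mathrm{diag}(2+\tanh z^1,\dots,2+\tanh z^K,1)$.

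- **Case G** (generic models with $d\le q(q+1)/2$): starting from any model with these dimensions, we add $\sum_{l=1}^d\arctan(x_l)\,\theta_l$ to $c_{[0]}$. Here $\theta=(\theta_1,\dots,\theta_d)$ is a family of symmetric $q\times q$ matrices, in a ball small enough for C to hold uniformly. We exclude a Lebesgue-null set of values of $\theta$. The map $x\mapsto c_{[0]}(y,x)$ may have critical points and need not be injective.

For every $\delta>0$ we construct a deterministic recursive IPS which, in both cases, has accuracy $\varepsilon$ and uses at most

$$C\,n\,(n/\varepsilon)^{\delta} \tag{1.3}$$

operations, for all $n\ge1$ and $\varepsilon\in(0,1)$. The bound is in the worst case for Case L, and in mean for Case G. Since there are $n$ observations to read, the exponent of $n$ is optimal up to $\delta$, and it does not depend on the dimension. Under C alone, the mean cost is at most $Cn^{1+d/4}(n/\varepsilon)^\delta$. No mixing or filter stability is assumed.

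An operation means an arithmetic operation or comparison on real numbers, an integer part, an elementary function, or an evaluation of $b$, $c$ or $\nabla c$. Thus we use the coefficients, and not only a simulator. The constant $C$ depends on $\delta$ and on the model, including its dimension, and we make no claim about its practical size. We do not know whether (1.3) can be achieved under C alone.

The proof rests on two estimates which match up to logarithms. In the block $z^k$, $k\le K$, the law of *all future* observations is smooth at the scale $n^{-1/2^{k+1}}$. In Case L, the *past* observations locate this block at the same scale. So very few boxes of this shape carry the filter, and in each of them a few moments suffice.

Section 2 contains preliminaries, and Section 3 proves the smoothness estimate. The IPS and its error are studied in Section 4. Section 5 bounds the cost, and also treats an unknown initial state in Case L.

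Several ingredients have earlier sources. Selection which preserves local moments comes from (Litterer and Lyons 2012); for cubature in filtering see (Crisan and Ortiz-Latorre 2013) and (Lee and Lyons 2016). The additive propagation of errors averaged over the observations appears, for finite models, in (McAllester and Singh 1999). Singular filters in continuous time are studied in (Joannides and LeGland 1997) and (Crisan, Kouritzin and Xiong 2009). Estimation of the first two layers is a classical topic: see (Picard 1993), (Nelson and Foster 1994) and (Vetter 2015). Section 3 adapts coupling by change of measure (Arnaudon, Thalmaier and Wang 2006) so that all observations stay fixed, with one-step weights as in (Gobet 2001).

Recent work gives exact simulation of elliptic diffusions and their bridges (Blanchet, Jin and Liu 2026), and particle methods for noiseless observations with a fixed spacing (Zhumekenov et al. 2026), (Beh, Del Moral and Jasra 2026). To our knowledge, Theorem 3.1 and the bound (1.3) are new.

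## 2 The filter and one transition: general facts

Constants $C$ may change from line to line. They never depend on $n$, on time indices, or on the parameters $\lambda$ and $R$ below. The law of $Z$ depends on $\sigma$ only through $c$, so we take $\sigma$ to be the lower triangular Cholesky factor of $c$.

**1)** Let $r(z,\cdot)$ be the density of $(Z_\Delta-z)/\sqrt\Delta$ when $Z_0=z$, and set

$$L_j(x,dx')=\Delta^{-m/2}\,r\Big((y_{j-1},x),\frac{(y_j-y_{j-1},\,x'-x)}{\sqrt\Delta}\Big)dx' .$$

With $\gamma_0=\delta_{x_0}$ and $\gamma_j=\gamma_{j-1}L_j$, we have $\ell_j=\gamma_j(1)$ and $\eta_j=\gamma_j/\ell_j$.

For a measure $\mu$ on $\mathbb R^d$ depending on $y_1,\dots,y_j$, and a bounded Borel function $F(y_1,\dots,y_j,x)$, write

$$\langle\mu,F\rangle=\int\mu\big(F(y_1,\dots,y_j,\cdot)\big)\,dy_1\cdots dy_j .$$

For $0\le p\le j$ put

$$F_p(y_1,\dots,y_p,x)=\mathbb E\big(F(y_1,\dots,y_p,Y_{(p+1)\Delta},\dots,Y_{j\Delta},X_{j\Delta})\,\big|\,Z_{p\Delta}=(y_p,x)\big).$$

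Suppose that $\nu_0=\gamma_0$ and that each $\nu_p$ is a positive measure depending on $y_1,\dots,y_p$, with $\langle\nu_p,1\rangle<\infty$. The Markov property gives $\langle\nu_{p-1}L_p,F_p\rangle=\langle\nu_{p-1},F_{p-1}\rangle$, hence

$$\langle\nu_j-\gamma_j,F\rangle=\sum_{p=1}^j\langle\nu_p-\nu_{p-1}L_p,F_p\rangle. \tag{2.1}$$

**2)** Let $\rho(z,\cdot)$ be the density of $\xi(z)=\sigma(z)^{-1}(Z_\Delta-z)/\sqrt\Delta$. Note that $|\mathbb E\xi(z)|\le C\sqrt\Delta$.

**Lemma 2.1** *a) The functions $\rho(z,\xi)$ and $r(z,\xi)$ are smooth. They and all their derivatives decrease faster than any power of $|\xi|$, uniformly in $z$ and $n$.*

*b) Let $z(u)$, $A(u)$, $a(u)$ be smooth functions of $u\in\mathbb R^d$, with $A(0)=Id$ and $a(0)=0$. Set*
$$\rho_u(\xi)=|\det A(u)|\,\rho\big(z(u),A(u)\xi+a(u)\big).$$
*For each multi-index $\alpha\ne0$ we have $\partial^\alpha_u\rho_u|_{u=0}=H_\alpha\rho_0$, where $\int H_\alpha\rho_0=0$ and*
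$$\|H_\alpha\|_{L^p(\rho_0)}\le C_{\alpha,p}\,w\,(1+w+M)^{|\alpha|}.$$
*Here $M=\max|\partial^\beta z(0)|$ and $w=\sqrt\Delta M+\max(|\partial^\beta A(0)|+|\partial^\beta a(0)|)$, the maxima being over $1\le|\beta|\le|\alpha|$.*

**Proof:** By scaling, $\xi(z)$ has the law of the value at time 1 of the solution of

$$d\xi_t=\sigma(z)^{-1}\big(\sigma(z+\mu\sigma(z)\xi_t)\,dW_t+\mu\, b(z+\mu\sigma(z)\xi_t)\,dt\big),\qquad\xi_0=0,$$

with $\mu=\sqrt\Delta$. We use standard facts on uniformly elliptic equations (Nualart 2006, Chapter 2). The variable $\xi_1$ and its derivatives in $(z,\mu)\in\mathbb R^m\times[0,1]$ are bounded in every Malliavin–Sobolev space $\mathbb D^{l,p}$, and its inverse Malliavin matrix is bounded in every $L^p$. Consequently

$$\mathbb E(\partial^\beta f(\xi_1)\,G)=\mathbb E(f(\xi_1)\,\mathcal H_\beta(G)),\qquad\|\mathcal H_\beta(G)\|_p\le C\|G\|_{\mathbb D^{l,p'}} \tag{2.2}$$

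for suitable $l,p'$. Together with the moment bounds, this gives a).

For $\mu=0$ we have $\xi_1=W_1$, which does not depend on $z$. Hence all derivatives of $\xi(z)$ of positive order in $z$ are $O(\sqrt\Delta)$ in every $\mathbb D^{l,p}$. Now $\rho_u$ is the density of $\zeta(u)=A(u)^{-1}(\xi(z(u))-a(u))$, and the chain rule gives

$$\|\partial^\beta\zeta(0)\|_{\mathbb D^{l,p}}\le Cw(1+w+M)^{|\beta|-1},\qquad 1\le|\beta|\le|\alpha|.$$

Differentiate $\mathbb Ef(\zeta(u))$, apply (2.2) to each term, and condition the resulting weight on $\zeta(0)$. This gives $H_\alpha$ and its bound. Taking $f=1$ shows that it is centered. ∎

**3)** A *kernel of order $s$* is a smooth function supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,s-1$. We always take a polynomial times $\exp(-1/(1-|x|^2))$.

**Lemma 2.2** *Fix an integer $s$. For $0<\lambda\le1$ and $|\xi|\le1/\lambda$, one can compute in $C_s\lambda^{-3m-5}$ operations a number $\widetilde r(z,\xi)\ge0$ with $|\widetilde r(z,\xi)-r(z,\xi)|\le C_s\lambda^{s+m}$.*

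**Proof:** Let $S=s+4m+4$. The generator of $(Z_{t\Delta}-z)/\sqrt\Delta$ has the form $\mathcal L=\frac12\nabla\cdot\bar c\nabla+\bar b\cdot\nabla$, with coefficients satisfying C uniformly. Let $U$ solve $\partial_tU=\mathcal LU$ with $U(0,v)=\lambda^{-m}\mathcal K((v-\xi)/\lambda)$, where $\mathcal K$ has order $S$.

By Lemma 2.1-a, $|U(1,0)-r(z,\xi)|\le C\lambda^S$. For $t\le1$, differentiation of the stochastic flow gives $\|U(t)\|_{C^{S+2}}\le C\lambda^{-m-S-2}$. The exponential martingale inequality gives $|U(t,v)|\le C\lambda^{-m}e^{-1/(C\lambda^2)}$ for $|v|\ge3/\lambda$.

On the lattice $\lambda^2\mathbb Z^m$, replace $\nabla$ by a centered difference $\nabla'$ of order at least $S$. Let $\mathcal L'$ be the resulting operator, restricted to the $O(\lambda^{-3m})$ points with $|v|\le3/\lambda$, with zero values outside. Since $\nabla'$ is antisymmetric, we have in $\ell^2$

$$(\mathcal L'f,f)=-\tfrac12(\bar c\nabla'f,\nabla'f)+(\bar b\cdot\nabla'f,f)\le C\|f\|^2 .$$

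Thus $\|e^{t\mathcal L'}\|\le e^{Ct}$. The restriction of $U$ solves the lattice equation up to $C\lambda^{S-m-2}$ at each point. By Duhamel's formula, $\|e^{\mathcal L'}U(0)-U(1)\|\le C\lambda^{S-3m-2}$.

Finally $\|\mathcal L'\|\le C\lambda^{-4}$. Compute the exponential in $\lceil\lambda^{-5}\rceil$ equal steps, using the Taylor polynomial of degree $S$ in each. This has the stated cost and adds an error at most $C\lambda^{S-4}\|U(0)\|\le C\lambda^{S-3m-4}$. Take the positive part of the value at $0$. ∎

**4)** We also need two classical inequalities. If $s>d$, and $f$ and its derivatives up to order $s$ are continuous and rapidly decreasing on $\mathbb R^d$, Poisson summation gives

$$\Big|h^d\sum_{v\in h\mathbb Z^d}f(v)-\int f\Big|\le Ch^s\max_{|\alpha|=s}\|\partial^\alpha f\|_{L^1}. \tag{2.3}$$

Next, let $p\ge2$, let $\zeta_i$ be $\mathcal F_{i+1}$-measurable, and suppose that $\mathbb E(|\zeta_i|^p|\mathcal F_i)\le w_i^p$, where $w_i\ge0$ is $\mathcal F_i$-measurable. The Burkholder–Rosenthal inequality gives

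$$\Big\|\max_l\Big|\sum_{i<l}\big(\zeta_i-\mathbb E(\zeta_i|\mathcal F_i)\big)\Big|\Big\|_p\le C_p\Big\|\Big(\sum w_i^2\Big)^{1/2}\Big\|_p,\qquad\Big\|\sum|\zeta_i|\Big\|_p\le C_p\Big\|\sum w_i\Big\|_p. \tag{2.4}$$

## 3 Smoothness of the filter and of the future likelihood

From now on we fix blocks satisfying T. Put $k^+=k+1$ if $k<K$, and $k^+=k$ if $k\in\{K,K+1\}$. The $k$th block row of $\sigma$ is determined by $c_{[k]}$, so it depends only on $z_{[k^+]}$. Set

$$\omega=\frac1{1+\log\sqrt n},\qquad\tau_0=\Delta,\qquad\tau_k=\omega\,n^{-1/2^k}\quad(1\le k\le K),\qquad\tau_{K+1}=\omega .$$

These numbers increase with $k$, and they satisfy

$$\tau_l^2\le\omega\,\tau_k\qquad\text{for }0\le k\le K+1,\quad1\le l\le k^+. \tag{3.1}$$

Since $\tau_l\le\omega$, this remains true if every $\tau_k$ is replaced by $\tau_k\wedge t$, for any $t>0$.

For $1\le j\le n$, let $D_j$ be the diagonal $d\times d$ matrix equal to $\sqrt{\tau_k\wedge j\Delta}$ on the block $z^k$. We write $(D_j\partial)^\alpha$ for derivatives in $x$ measured in these units.

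**Theorem 3.1** *Assume C and T. For each multi-index $\alpha$ there is a constant $C_\alpha$, independent of $z_0$, such that the following holds for $1\le j\le n$.*

*a) If $F$ is Borel and is smooth in $x$, then for $0\le p\le j$,*
$$\sup|(D_j\partial)^\alpha F_p|\le C_\alpha\max_{\beta\le\alpha}\ \sup|(D_j\partial)^\beta F|.$$

*b) The density of $\gamma_j$ satisfies*
$$\int|(D_j\partial)^\alpha\gamma_j(x)|\,dx\,dy_1\cdots dy_j\le C_\alpha .$$

No regularity of $F$ in the observations is required.

**Proof:** *Step 1: a deformation which fixes the observations.* Let $1\le J\le j$. Consider the sampled chain $z_0,\dots,z_J$, started at an arbitrary point, with its natural filtration $(\mathcal F_i)$. Write

$$z_{i+1}=z_i+\sqrt\Delta\,\sigma(z_i)\xi_i .$$

Put $t_k=\tau_k\wedge j\Delta$. For $i<J$ let

$$\kappa_i^k=\frac1{t_k\wedge(J-i)\Delta},$$

and let $\kappa_i$ be the diagonal matrix equal to $\kappa_i^k$ on the block $k$. Choose $i_0\in\{0,J\}$. For $u\in\mathbb R^d$ define the deterministic displacement

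$$g_i^0(u)=0,\qquad g_i^k(u)=\sqrt{t_k}\,\big(1-|i-i_0|\Delta/t_k\big)_+\,u^k\quad(k\ge1).$$

The deformed path is $z_i(u)=z_i+g_i(u)+e_i(u)$, where $e_0=0$ and

$$e_{i+1}=(Id-\Delta\kappa_i)e_i+\sqrt\Delta\,\big(\sigma(z_i(u))A_i(u)-\sigma(z_i)\big)\xi_i. \tag{3.2}$$

Here, with $\sigma_{00}$ the upper left $q\times q$ block of $\sigma$,

$$A_i(u)=\begin{cases}\mathrm{diag}\big(\sigma_{00}(z_i(u))^{-1}\sigma_{00}(z_i),\,Id\big)&\text{if }i\le J-2,\\ \sigma(z_i(u))^{-1}\sigma(z_i)&\text{if }i=J-1.\end{cases}$$

These choices give $e_i(0)=0$ and $e_i^0(u)=0$ for all $i$. They also give $e_J(u)=0$, because $\Delta\kappa_{J-1}=Id$. Moreover

$$z_{i+1}(u)=z_i(u)+\sqrt\Delta\,\sigma(z_i(u))\big(A_i(u)\xi_i+a_i(u)\big),$$

where

$$a_i(u)=\Delta^{-1/2}\sigma(z_i(u))^{-1}\big(g_{i+1}-g_i-\Delta\kappa_ie_i\big).$$

The functions $z_i(u),A_i(u),a_i(u)$ depend only on $\xi_0,\dots,\xi_{i-1}$. Let $\rho_{i,u}$ be the density associated with them in Lemma 2.1-b. The triangular change of variables $\xi_i\mapsto A_i\xi_i+a_i$ gives, for bounded Borel $G$,

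$$\mathbb E_{z_0+g_0(u)}G(Y_\Delta,\dots,Y_{J\Delta},X_{J\Delta})=\int G\big(y_1,\dots,y_J,x_J+g_J(u)\big)\prod_{i<J}\rho_{i,u}(\xi_i)\,d\xi. \tag{3.3}$$

On the right, $(y_i,x_i)=z_i$ is the undeformed path, and $g_J$ is identified with its hidden part.

For fixed $n$, the $a_i$ grow at most linearly in $\xi$, the $A_i^{-1}$ are bounded, and all $u$-derivatives of $z_i,A_i,a_i$ grow polynomially. By Lemma 2.1-a we may therefore differentiate the product under the integral. We shall prove

$$\int\Big|\partial_u^\alpha\prod_{i<J}\rho_{i,u}(\xi_i)\Big|_{u=0}\,d\xi\le C_\alpha. \tag{3.4}$$

*Step 2: deterministic estimates.* For a sequence $v=(v_i)_{i<J}$ with $v^0_i=0$, set

$$\mathcal S(v)=\max_i\sum_k\kappa_i^k|v_i^k|^2,\qquad\mathcal E(v)=\sum_{i,k}\Delta(\kappa_i^k)^2|v_i^k|^2,\qquad\mathcal Q(v)=\sum_{i,k}\Delta\kappa_i^k|v_{i,[k^+]}|^2,$$

where $k$ runs from $0$ to $K+1$. We have $\max_i|v_i|^2\le\mathcal S(v)$. By (3.1), $\kappa_i^k\le\omega(\kappa_i^l)^2$ for $1\le l\le k^+$, so

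$$\mathcal Q(v)\le C\omega\,\mathcal E(v). \tag{3.5}$$

Let $|u|\le1$. Then $|g_i^l|^2\le t_l$, and $g_i^l\ne0$ for at most $2t_l/\Delta$ indices $i$. Since $\kappa_i^k\le1/t_k+1/((J-i)\Delta)$, we get for $1\le l\le k^+$

$$\sum_i\Delta\kappa_i^k|g_i^l|^2\le2t_l^2/t_k+t_l(1+\log n)\le C.$$

Also $|g^l_{i+1}-g^l_i|\le\Delta/\sqrt{t_l}$. Hence

$$\mathcal Q(g)+\max_i|g_i|^2+\Delta^{-1}\sum_i|g_{i+1}-g_i|^2\le C. \tag{3.6}$$

*Step 3: derivatives of the deformation.* A superscript $\alpha$ denotes $\partial_u^\alpha$ at $u=0$. Put $v=g+e$. We show by induction on $|\alpha|\ge1$ that

$$\|\mathcal S(e^\alpha)+\mathcal E(e^\alpha)\|_p\le C_{\alpha,p}\qquad\text{for all }p\ge2. \tag{3.7}$$

For $n$ below any fixed bound, this follows directly from the finite recursion (3.2). In particular the left side is always finite.

For $i\le J-2$ we have

$$e_{i+1}^\alpha=(Id-\Delta\kappa_i)e_i^\alpha+\sqrt\Delta\,B_i\xi_i,$$

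with $B_i$ being $\mathcal F_i$-measurable. The $k$th block row of $\sigma(z_i(u))A_i(u)$ depends on $u$ only through $z_{i,[k^+]}(u)$. By the chain rule, the corresponding row of $B_i$ satisfies

$$|B_i^k|\le C|v^\alpha_{i,[k^+]}|+C(1+M)^{|\alpha|}\sum_{0<|\beta|<|\alpha|}|v^\beta_{i,[k^+]}|, \tag{3.8}$$

where $M$ is the maximum of the $|v_l^\beta|$ over $l<J$ and $0<|\beta|<|\alpha|$.

Set $V_i=\sum_k\kappa_i^k|e_i^{\alpha,k}|^2$ and $q_i=\sum_k\Delta\kappa_i^k|B_i^k|^2$. For $i\le J-2$, the definition of $\kappa$ gives $\kappa_{i+1}^k(1-\Delta\kappa_i^k)\le\kappa_i^k$ and $\kappa_{i+1}^k\le2\kappa_i^k$. Expanding the square, we obtain

$$V_{i+1}+\sum_k\Delta(\kappa_i^k)^2|e_i^{\alpha,k}|^2\le V_i+2\,m_i\cdot\xi_i+2q_i|\xi_i|^2,$$

where $m_i$ is $\mathcal F_i$-measurable and $|m_i|^2\le V_iq_i$. The last term of $\mathcal E(e^\alpha)$, with $i=J-1$, equals $V_{J-1}$.

Write $Q=\sum_{i\le J-2}q_i$. Since $J\Delta\le1$,

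$$\sum_i|m_i|\,|\mathbb E(\xi_i|\mathcal F_i)|\le C\big(\mathcal S(e^\alpha)\,Q\big)^{1/2}.$$

Summing over $i$ and using (2.4), we find

$$\|\mathcal S(e^\alpha)+\mathcal E(e^\alpha)\|_p\le C\|\mathcal S(e^\alpha)\|_p^{1/2}\|Q\|_p^{1/2}+C\|Q\|_p .$$

So the left side is at most $C\|Q\|_p$. On the other hand, (3.5), (3.6), (3.8), Hölder's inequality and the induction hypothesis give

$$\|Q\|_p\le C\omega\|\mathcal E(e^\alpha)\|_p+C.$$

As $\omega\to0$, the first term can be absorbed for all large $n$. This proves (3.7).

*Step 4: derivatives of the density.* Fix $\alpha$. Let $w_i$ and $M_i$ be the quantities of Lemma 2.1-b for the $i$th transition, and let $M^*=\max_iM_i$. For $i\le J-2$, the matrix $A_i$ depends on $u$ only through $z_{i,[0^+]}(u)$, and $\Delta\kappa_i^0=1$. The derivatives of the single matrix $A_{J-1}$ are bounded by $C(1+M^*)^{|\alpha|}$. With the formula for $a_i$ and (3.6), this gives

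$$\sum_iw_i^2\le C(1+M^*)^{2|\alpha|}\Big(1+\sum_{0<|\beta|\le|\alpha|}\big(\mathcal Q(v^\beta)+\mathcal E(e^\beta)\big)\Big).$$

By Steps 2 and 3, both $M^*$ and $\sum w_i^2$ are bounded in every $L^p$.

Leibniz' rule gives $\partial^\alpha_u\prod_{l<i}\rho_{l,u}|_{u=0}=\Lambda_i^\alpha\prod_{l<i}\rho_{l,0}$. Here $\Lambda^0_i=1$, while for $\alpha\ne0$ we have $\Lambda_0^\alpha=0$ and

$$\Lambda_{i+1}^\alpha=\Lambda_i^\alpha+\sum_{0\ne\beta\le\alpha}\binom\alpha\beta\Lambda_i^{\alpha-\beta}H_{i,\beta}(\xi_i).$$

Each $H_{i,\beta}(\xi_i)$ is a martingale increment, with conditional $L^p$ norm at most $Cw_i(1+w_i+M_i)^{|\alpha|}$. By (2.4), Hölder's inequality and induction on $|\alpha|$, the variable $\max_i|\Lambda_i^\alpha|$ is bounded in every $L^p$. This proves (3.4).

*Step 5: conclusion.* Part a) is trivial if $p=j$. Otherwise take $J=j-p$ and $i_0=0$, and start the chain at $(y_p,x)$. Then $g_0(u)=D_ju$, and $g_J(u)$ is obtained from $D_ju$ by multiplying each block by a number in $[0,1]$. Apply Leibniz' rule to (3.3) and use (3.4).

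For b), take $J=i_0=j$. Since $t_k\le j\Delta$, we have $g_0=0$ and $g_J(u)=D_ju$. Apply (3.3) to $G(\cdot,x-D_ju)$. The left side is $\int G(\cdot,x)\gamma_j(x+D_ju)\,dx\,dy_1\cdots dy_j$, and on the right only the product depends on $u$. Differentiate at $u=0$, use (3.4), and take the supremum over $|G|\le1$. ∎

## 4 An interacting particle system

**1)** Fix $\delta>0$, and let $R\ge\max(n,3)$ be a precision parameter. Set

$$\delta_0=\frac{\delta\wedge1}{14m+8},\qquad\lambda=R^{-\delta_0},\qquad s=\Big\lceil\frac{4d+8}{\delta_0}\Big\rceil .$$

Thus $\lambda^s\le R^{-4d-8}$. Constants may now depend on $\delta$.

A *cell* at time $j$ is a set $\lambda^2D_j(v+[0,1)^d)$ with $v\in\mathbb Z^d$. The state of the IPS is a finite positive combination $\nu_j$ of Dirac masses, with $\nu_0=\delta_{x_0}$. It passes from $\nu_{j-1}$ to $\nu_j$ as follows.

**Mutation/Updating:** A particle at $x$ with weight $w$ has a child at $x+\sqrt\Delta\,v$ for every $v\in\lambda^2\mathbb Z^d$ such that $\xi=((y_j-y_{j-1})/\sqrt\Delta,\,v)$ satisfies $|\xi|\le1/\lambda$. The child has weight

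$$w\,\Delta^{-q/2}\lambda^{2d}\,\widetilde r\big((y_{j-1},x),\xi\big),$$

with $\widetilde r$ given by Lemma 2.2.

**Recombination:** In each cell, keep at most $\binom{d+s-1}{d}$ of the children. Give them nonnegative weights which preserve the integral over that cell of every polynomial of degree less than $s$.

**Selection:** Delete every cell whose weight is less than $R^{-4d-4}$ times the total weight.

Recombination is the constructive form of Carathéodory's theorem. Insert the children one at a time. Whenever there is one too many, their moment vectors are linearly dependent, and we move the weights along a dependence relation until one weight vanishes. This costs a bounded number of operations per child. With fixed rules for ties, $\nu_j$ is a Borel function of $y_1,\dots,y_j$.

Let $\mathcal K$ be a kernel of order $s$ on $\mathbb R^d$, and $\mathcal K_j(x)=\det(\lambda D_j)^{-1}\mathcal K((\lambda D_j)^{-1}x)$. The outputs are

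$$\widetilde\ell_j=\nu_j(1),\qquad\widetilde\eta_j=\frac{\nu_j*\mathcal K_j}{\nu_j(1)},$$

with $\widetilde\eta_j=0$ if $\nu_j=0$. The density $\widetilde\eta_j$ may take negative values.

A particle moves by at most $\sqrt\Delta/\lambda$ at each step, and the sides of a cell are at least $\lambda^2\sqrt\Delta$. So the number of occupied cells never exceeds

$$C(n\lambda^{-3})^d\le CR^{2d}. \tag{4.1}$$

**2)** To study the error, set $\|F\|_j=\max_{|\alpha|\le s}\sup|(\lambda D_j\partial)^\alpha F|$.

**Proposition 4.1** *If $\|F\|_j\le1$, then $|\langle\nu_j-\gamma_j,F\rangle|\le CR^{-2d-3}$. If in addition $F\ge0$, then*
$$\langle\nu_j,F\rangle\le\langle\gamma_j,F\rangle+CR^{-4d-7}.$$

**Proof:** Theorem 3.1-a and $D_p\le D_j$ give $\|F_p\|_p\le C$ for $1\le p\le j$. We estimate the $p$th term of (2.1), stage by stage.

Consider a parent of unit weight at $x$. Since $D_p\ge\sqrt\Delta\,Id$, the derivatives of order $l\le s$ of $v\mapsto F_p(\cdot,x+\sqrt\Delta v)$ are bounded by $C\lambda^{-l}$. By (2.3) and Lemma 2.1-a, replacing the integral defining $L_p$ by the lattice sum costs $C\lambda^{2s}\lambda^{-s}$, after integration in $y_p$. The restriction to $|\xi|\le1/\lambda$ costs $C\lambda^s$, by Lemma 2.1-a. Replacing $r$ by $\widetilde r$ costs $C\lambda^{-m}\lambda^{s+m}$. So the mutation error is at most $C\lambda^s\langle\nu_{p-1},1\rangle$.

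Apply this with the test function $1$. As the other two stages do not increase the mass, we get $\langle\nu_p,1\rangle\le(1+C\lambda^s)^p\le C$. The same bound holds for the mass of the children.

On a cell, $F_p$ differs from a polynomial of degree less than $s$ by at most $C\lambda^s$. So recombination costs $C\lambda^s$. By (4.1), selection costs at most $CR^{2d}R^{-4d-4}$. Summing over $p\le n\le R$ proves the first claim.

If $F\ge0$ then $F_p\ge0$. The selection errors are then nonpositive, and can be omitted from an upper bound. ∎

**Theorem 4.2** *Under C and T, the IPS has accuracy $CR^{-2}$. Moreover, uniformly in $j$ and $z_0$,*
$$\int\|\nu_j*\mathcal K_j-\gamma_j\|_{\rm tv}\,dy_1\cdots dy_j\le CR^{-2d-3}. \tag{4.2}$$

**Proof:** If $F$ is Borel and $|F|\le1$, its convolution in $x$ with $\mathcal K_j(-\,\cdot)$ has $\|\cdot\|_j$-norm at most $C$. Proposition 4.1 and duality give (4.2) with $\gamma_j*\mathcal K_j$ in place of $\gamma_j$. By Taylor's formula and Theorem 3.1-b,

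$$\int\|\gamma_j*\mathcal K_j-\gamma_j\|_{\rm tv}\,dy_1\cdots dy_j\le C\lambda^s.$$

This proves (4.2). Next, $|\widetilde\ell_j-\ell_j|\le\|\nu_j*\mathcal K_j-\gamma_j\|_{\rm tv}$ and $\|\widetilde\eta_j\|_{\rm tv}\le\|\mathcal K\|_{L^1}$. Therefore

$$\ell_j\Big(\|\widetilde\eta_j-\eta_j\|_{\rm tv}+|\widetilde\ell_j/\ell_j-1|\Big)\le C\|\nu_j*\mathcal K_j-\gamma_j\|_{\rm tv}. \tag{4.3}$$

The observations have density $\ell_j$, so it remains to integrate and sum over $j$. ∎

**Remark:** Multinomial selection at each observation behaves differently, even with exact weights. Let one coordinate of the signal be a Brownian motion $B$ independent of all the others, and estimate $\sin B_1$. In the variance formula (3.21) of (Del Moral and Jacod 2001), the $p$th summand factorizes. By Jensen's inequality it is at least $\mathrm{Var}\,\mathbb E(\sin B_1|B_{p/n})$. The asymptotic variance is thus at least of order $n/N$, for a cost $nN$. ∎

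## 5 The number of particles

### 5.1 Locating the signal

**1)** For a smooth vector function $\Psi$ on $\mathbb R^m$, put $\Gamma(\Psi)=\nabla\Psi\,c\,\nabla\Psi^*$. Regarding matrices as vectors, define

$$\Psi_0(z)=y,\qquad\Psi_{k+1}=(y,\Gamma(\Psi_k)).$$

Then $\Psi_1=(y,c_{[0]})$, and $\Psi_k$ is a subvector of $\Psi_{k+1}$. All derivatives of $\Psi_k$ of positive order are bounded. For $k\le K$, Assumption T implies that $\Psi_k$ depends only on $z_{[k]}$.

Define also

$$h_0=\Delta,\qquad N_k=4\lceil h_{k-1}^{-1/2}\rceil,\qquad h_k=N_kh_{k-1}.$$

Each $h_k$ is a multiple of $\Delta$. For $k\ge1$, both $h_k$ and $1/N_k$ are of order $n^{-1/2^k}$.

**Lemma 5.1** *For $k\ge1$ there is a function $\widetilde\Psi_k$ of the observations in $[0,h_k]$, computable in $Cn$ operations, such that for all $p<\infty$, uniformly in the starting point,*
$$\|\widetilde\Psi_k-\Psi_k(Z_0)\|_p+\|\widetilde\Psi_k-\Psi_k(Z_{h_k})\|_p\le C_p\,n^{-1/2^{k+1}} .$$

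**Proof:** We construct statistics $T_k$ of the observations in $[0,h_k]$ with the following property. Let $Z_0=z$ and

$$U_k=\big((Z_{h_k}-z)/\sqrt{h_k},\ T_k-\Psi_{k+1}(z)\big).$$

For every polynomial $P$ there is a bounded Lipschitz function $m_P$, independent of $n$ and equal to zero if $P$ is linear, such that

$$\sup_z|\mathbb E_zP(U_k)-m_P(z)|\le C_P\sqrt{h_k}. \tag{5.1}$$

For $k=0$, take $T_0=(Y_0,(Y_\Delta-Y_0)(Y_\Delta-Y_0)^*/\Delta)$. Then (5.1) holds because $Z_\Delta-z=\sigma(z)W_\Delta+O(\Delta)$ in every $L^p$.

Suppose that $T_{k-1}$ has been constructed, and write $h=h_{k-1}$ and $N=N_k$. Let $T^{(i)}$ and $(\xi_i,\chi_i)$ be the versions of $T_{k-1}$ and $U_{k-1}$ on $[ih,(i+1)h]$, for $0\le i<N$. Thus $T^{(i)}=\Psi_k(Z_{ih})+\chi_i$.

Let $f_1$ and $f_2$ take the values $(-1,-1,1,1)$ and $(-1,1,-1,1)$ on the four quarters of $[0,1)$. Put $\bar f_a(t)=\int_t^1f_a$ and

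$$M_a=\frac1{N\sqrt{h_k}}\sum_{i<N}f_a(i/N)\,T^{(i)},\qquad a=1,2.$$

The weights sum to zero, and $Nh_k=16+O(\sqrt h)$. Taylor's formula for $\Psi_k$ and summation by parts give, in every $L^p$,

$$M_a=\frac1{\sqrt N}\sum_{i<N}\Big(\bar f_a(i/N)\nabla\Psi_k(z)\xi_i+\tfrac14f_a(i/N)\chi_i\Big)+O(\sqrt{h_k}).$$

Also $(Z_{h_k}-z)/\sqrt{h_k}=N^{-1/2}\sum\xi_i$.

Let $\Sigma(z)$ be the matrix of limiting second moments of $U_{k-1}$ given by (5.1). In a polynomial of the above sums, replace the $(\xi_i,\chi_i)$ one at a time, starting with the last, by independent $\mathcal N(0,\Sigma(z))$ vectors. We use (5.1) conditionally at time $ih$, the bound $\|Z_{ih}-z\|_p\le C\sqrt{h_k}$, and a third order Taylor expansion. Each replacement changes the expectation by at most

$$C\big(N^{-1/2}\sqrt h+N^{-1}\sqrt{h_k}+N^{-3/2}\big).$$

The total change is $O(\sqrt{h_k})$.

Hence, up to this error, $((Z_{h_k}-z)/\sqrt{h_k},M_1,M_2)$ has the moments of a centered Gaussian vector whose covariance is bounded and Lipschitz in $z$. We have

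$$\int_0^1 f_a^2=1,\qquad\int_0^1 f_a\bar f_a=0,\qquad\int_0^1\bar f_1^2=\frac1{12},\qquad\int_0^1\bar f_2^2=\frac1{48}.$$

The limiting covariance of $\xi_i$ is $c(z)$. So the limiting covariances of $M_1$ and $M_2$ differ by exactly $\Gamma(\Psi_k)(z)/16$. Consequently

$$T_k=\big(Y_0,\ 16(M_1M_1^*-M_2M_2^*)\big)$$

satisfies (5.1).

Finally take $\widetilde\Psi_k=N^{-1}\sum_iT^{(i)}$. By (2.4) and (5.1), the average of the $\chi_i$ is $O(N^{-1/2}+\sqrt h)$ in $L^p$. The oscillation of $\Psi_k(Z)$ on $[0,h_k]$ is $O(\sqrt{h_k})$ in $L^p$. This proves the bound. The construction involves $k$ passes through the data. ∎

The cancellation of the noise between two sets of weights is in the spirit of (Zhang, Mykland and Aït-Sahalia 2005).

**2)** Let $\widetilde\Psi_{k,j}$ be this statistic computed on $[j\Delta-h_k,j\Delta]$, or $\Psi_k(z_0)$ if $j\Delta<h_k$. Put $L=(\log R)^{2/3}$. Let $\mathcal C_j$ be the set of all $x$ such that

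$$|x-x_0|+|y_j-y_0|\le L\sqrt{j\Delta},\qquad|\Psi_k(y_j,x)-\widetilde\Psi_{k,j}|\le\lambda^{-1}n^{-1/2^{k+1}}\quad(1\le k\le K).$$

Lemma 5.1 and the exponential martingale inequality give

$$\mathbb P(X_{j\Delta}\notin\mathcal C_j)\le C_AR^{-A}\qquad\text{for every }A. \tag{5.2}$$

This set is used only in the analysis. We shall use freely that any fixed power of $e^L$, $\log R$ or $1/\omega$ is $O(1/\lambda)$.

Let $\mathcal N_j$ be the number of boxes $D_j(v+[0,1)^d)$, $v\in\mathbb Z^d$, which meet $\mathcal C_j$. Call a cell *stray* if its distance to $\mathcal C_j$, in the norm $|D_j^{-1}\cdot|$, exceeds 2. At most $C\lambda^{-2d}\mathcal N_j$ cells are not stray.

**Proposition 5.2** *The number $S_j$ of stray cells charged by $\nu_j$ satisfies $\mathbb ES_j\le CR^{-3}$.*

**Proof:** Take the indicator of the set of points at distance more than 1 from $\mathcal C_j$, and mollify it at the scale $D_j$ with a nonnegative kernel. We obtain $F\ge0$ with $\|F\|_j\le C$, which vanishes on $\mathcal C_j$ and equals 1 on the stray cells. By (5.2) and the one-sided bound of Proposition 4.1,

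$$\langle\nu_j,F\rangle\le CR^{-4d-7}.$$

Each surviving cell has weight at least $R^{-4d-4}\nu_j(1)$. So on the event $\{\nu_j(1)\ge\ell_j/2\}$ we have $S_j\le2R^{4d+4}\nu_j(F)/\ell_j$, whose expectation is at most $CR^{-3}$. The complementary event has probability at most $CR^{-2d-3}$ by (4.2), and there we use (4.1). ∎

Each particle has $O(\lambda^{-3d})$ children, whose weights are given by Lemma 2.2. Sorting the children into cells adds a factor $O(\log R)$. So step $j+1$ costs at most $C\lambda^{-6m-6}$ operations per cell charged by $\nu_j$, and the mean total cost is at most

$$C\lambda^{-8m-6}\Big(n+\sum_{j=1}^n\mathbb E\mathcal N_j\Big). \tag{5.3}$$

From now on $R=C_1n/\varepsilon$, where $C_1$ is a large constant depending on the model and on $\delta$. Recall that $\lambda^{-14m-8}\le R^\delta$.

**Theorem 5.3** *Assume C, and use the blocks $K=1$, $z^1=x$. For all $n\ge1$ and $\varepsilon\in(0,1)$, the IPS has accuracy $\varepsilon$ and mean cost at most $Cn^{1+d/4}(n/\varepsilon)^\delta$.*

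**Proof:** The first condition defining $\mathcal C_j$ gives $\mathcal N_j\le C(L/\sqrt{\tau_1})^d\le C\lambda^{-1}n^{d/4}$. Apply Theorem 4.2 and (5.3). ∎

### 5.2 Case L

We first show that, for $k\le K$ and all $z,z'$,

$$|z_{[k]}-z'_{[k]}|\le Ce^{C(|z|+|z'|)}\,|\Psi_k(z)-\Psi_k(z')|. \tag{5.4}$$

This is clear for $k=0$. Assume it for some $k<K$. Then the Jacobian $\mathcal J$ of $\Psi_k$ with respect to $z_{[k]}$ has a left inverse of norm at most $Ce^{C|z|}$. Since $\Gamma(\Psi_k)=\mathcal Jc_{[k]}\mathcal J^*$, condition (1.2) gives (5.4) for $k+1$ whenever $z_{[k]}=z'_{[k]}$. For general $z,z'$, insert the point with first blocks $z_{[k]}$ and the remaining blocks of $z'$. Then use the Lipschitz continuity of $\Psi_{k+1}$, the induction hypothesis, and the fact that $\Psi_{k+1}$ contains $\Psi_k$.

By (5.4), the diameter of $\mathcal C_j$ in a block $k\le K$ is at most

$$\min\big(2L\sqrt{j\Delta},\ Ce^{CL}\lambda^{-1}n^{-1/2^{k+1}}\big).$$

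In the last block it is at most $2L\sqrt{j\Delta}$. Comparison with $D_j$ gives $\mathcal N_j\le C\lambda^{-2d}$ for all observations.

We now add a stopping rule: if more than $\lambda^{-4d-1}$ cells survive a selection, set $\nu_j=0$ from then on.

**Theorem 5.4** *In Case L, for all $n\ge1$ and $\varepsilon\in(0,1)$, the stopped IPS has accuracy $\varepsilon$. Whatever the observations are, it uses at most $C(n/\varepsilon)^\delta$ operations per observation.*

**Proof:** The cost per step is at most $C\lambda^{-6m-6}\lambda^{-4d-1}\le CR^\delta$. If $C_1$ is large, there are fewer than $\lambda^{-4d-1}$ cells which are not stray. So stopping requires a stray cell, and by Proposition 5.2 it has probability at most $CR^{-2}$. After stopping, each term inside the expectation in (1.1) equals 2. With Theorem 4.2, the accuracy is $CR^{-2}+CnR^{-2}\le\varepsilon$. ∎

In the same way, (4.2) holds for the stopped system with the bound $CR^{-2}$, uniformly for $z_0$ in a compact set.

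### 5.3 Case G

Here $K=1$ and $z^1=x$. Write $c^\theta_{[0]}$ for the perturbed matrix.

**Theorem 5.5** *Assume C and $d\le q(q+1)/2$, and perturb the model as in Case G. For Lebesgue-almost every $\theta$ and every $\delta>0$ there is a constant $C$ with the following property. For all $n\ge1$ and $\varepsilon\in(0,1)$, the IPS of Section 4 has accuracy $\varepsilon$ and mean cost at most $Cn(n/\varepsilon)^\delta$.*

**Proof:** By Theorem 4.2 and (5.3), it suffices to bound the average of the $\mathbb E\mathcal N_j$. For $h>0$ and $B\ge1$, set

$$V_\theta(z;h,B)=1_{\{|x|\le B\}}\ \mathrm{Leb}\big\{x':|x'|\le B,\ |c^\theta_{[0]}(y,x')-c^\theta_{[0]}(y,x)|\le h\big\}.$$

If $|x|,|x'|\le B$, then $|\arctan x_l-\arctan x'_l|\ge|x-x'|/(CB^2)$ for some $l$. Fix $\beta\in(0,1)$, and integrate first in $\theta_l$, which has dimension at least $d$. The set of $\theta$ for which the last inequality defining $V_\theta$ holds has measure at most

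$$C\min\big(1,(B^2h/|x-x'|)^d\big)\le C\big(B^2h/|x-x'|\big)^{d-\beta}.$$

Integration in $x'$ gives

$$\int V_\theta(z;h,B)\,d\theta\le C_\beta B^{2d}h^{d-\beta}. \tag{5.5}$$

The density of $Z_t$, $t\le1$, is at most $Ct^{-m/2}e^{-|z-z_0|^2/(Ct)}$, uniformly in $\theta$ (Friedman 1964, Chapter 1). So the average of the densities at the times $\Delta,\dots,n\Delta$ is bounded by the integrable function

$$G(z)=C\int_0^2t^{-m/2}e^{-|z-z_0|^2/(Ct)}\,dt,$$

which depends neither on $n$ nor on $\theta$.

Integrate (5.5) against $G$ and divide by $B^{2d}h^{d-\beta}$. Sum over dyadic $h$ and $B$, with the summable weights $(1+|\log h|)^{-2}B^{-1}$. The sum is integrable in $\theta$, hence finite almost everywhere. Since $V_\theta$ increases with $h$ and $B$, we obtain, for almost every $\theta$, all rational $\beta\in(0,1)$, and all $h,B$,

$$\int G(z)V_\theta(z;h,B)\,dz\le C_{\theta,\beta}\,(1+|\log h|)^2B^{2d+1}h^{d-\beta}. \tag{5.6}$$

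If $j\Delta\le\tau_1$, then $\mathcal N_j\le CL^d$. Otherwise the boxes have side $\sqrt{\tau_1}$. On the event $\{X_{j\Delta}\in\mathcal C_j\}$, every box meeting $\mathcal C_j$ is then contained in the set measured by $V_\theta(Z_{j\Delta};h,B)$, with $h=C\lambda^{-1}n^{-1/4}$ and $B=CL$. So on this event

$$\mathcal N_j\le\tau_1^{-d/2}\,V_\theta(Z_{j\Delta};h,B).$$

The complementary event contributes $O(1)$ to the mean, by (5.2) and the bound in the proof of Theorem 5.3. Taking $\beta\le\delta_0$ in (5.6), we get

$$\frac1n\sum_j\mathbb E\mathcal N_j\le C\lambda^{-d-2}.$$

The result follows from (5.3). ∎

### 5.4 An unknown initial state in Case L

Suppose finally that $Y_0=y_0$ is known, and that $X_0$ has a smooth compactly supported density $\pi$. Evaluations of $\pi$ count as operations. The following result omits an initial time interval of length $\omega\to0$.

**Theorem 5.6** *In Case L with this initial law, for all $n\ge1$ and $\varepsilon\in(0,1)$, one can achieve (1.1), with the sum restricted to $j\ge\omega n$, in at most $Cn(n/\varepsilon)^\delta$ operations. The output at time $j$ uses only $y_1,\dots,y_j$.*

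**Proof:** For these $j$ we have $D_j=D_n$. A superscript $x$ will indicate the initial state. Give each node $x$ of the lattice $\lambda^2D_n\mathbb Z^d$ the weight $w_x=\det(\lambda^2D_n)\pi(x)$. The sum of the weights is bounded.

Let $|F|\le1$. By Theorem 3.1-b, convolving $F$ with $\mathcal K_j(-\,\cdot)$ changes $\langle\gamma_j^x,F\rangle$ by at most $C\lambda^s$. After this convolution, Theorem 3.1-a with $p=0$ shows that it is a function of $x$ with $\|\cdot\|_j$-norm at most $C$. Applying (2.3) in the coordinates $D_n^{-1}x$, we obtain

$$\int\Big\|\int\gamma_j^x\,\pi(x)\,dx-\sum_xw_x\gamma_j^x\Big\|_{\rm tv}dy_1\cdots dy_j\le C\lambda^s .$$

If $n$ is so small that $h_K>\omega$, or if $K=0$, keep all the nodes of positive weight. There are at most $C\lambda^{-2d-1}$ of them. Otherwise compute the statistics of Lemma 5.1 on the initial intervals, and keep only the nodes such that

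$$|\Psi_k(y_0,x)-\widetilde\Psi_k|\le\lambda^{-1}n^{-1/2^{k+1}},\qquad1\le k\le K. \tag{5.7}$$

The omitted measures have total integrated mass $\sum_xw_x\mathbb P_x(x\text{ fails (5.7)})\le CR^{-2}$.

The retained nodes are found by successive halving of a box containing the support of $\pi$. At stage $i$, use boxes whose side in the block $k\le K$ is of order $a_{ik}=\max(2^{-i},n^{-1/2^{k+1}})$, leaving the last block undivided. Keep a box if its center $x$ satisfies $|\Psi_k(y_0,x)-\widetilde\Psi_k|\le C\lambda^{-1}a_{ik}$ for all $k\le K$.

Since $\Psi_k$ is Lipschitz and depends only on $z_{[k]}$, no solution of (5.7) is lost if $C$ is large enough. By (5.4), at most $C\lambda^{-d}$ boxes survive each stage. After $O(\log(2n))$ stages, at most $C\lambda^{-4d}$ nodes remain to be tested.

Run the stopped IPS from each retained node, and put $\nu_j=\sum w_x\nu_j^x$, the sum being over these nodes. The total cost is at most $Cn\lambda^{-4d}\lambda^{-10m-7}\le CnR^\delta$. By the observation following Theorem 5.4, (4.2) holds for $\nu_j$ with the bound $CR^{-2}$. We conclude by (4.3). ∎
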